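# A Short Proof of the Regret Bound for Clus-UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

Clus-UCB, due to Gore and Chaporkar, is an index policy for Bernoulli bandits whose arms form known clusters of known width. We give a short, self-contained proof of its asymptotic regret bound. One elementary series bounds the number of suboptimal pulls by an integrable variable plus a multiple of $\log T$. The sharp constant then follows, on almost every sample path, by subtracting two inequalities. No self-normalized concentration inequality is needed. The argument identifies the limit of the normalized pull counts, both almost surely and in mean, and it allows the $\log\log n$ term of the index to be dropped. We also include a short derivation of the accompanying lower bound.

## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses among arms with unknown reward distributions, and is judged by its regret against the best arm. For unrelated arms, Lai and Robbins (1985) determined the smallest coefficient of $\log T$ that a uniformly good policy can achieve. When the means are related, pulling one arm is informative about others, and this coefficient can be smaller.

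Gore and Chaporkar (2025) study the case where arms in the same cluster have means within a known distance of each other. Their main theorem bounds the regret of Clus-UCB, whose index pools the evidence of a whole cluster. Pooling creates two difficulties. The best arm's index can be dragged down by the bad luck of several arms at once, and the pull counts within a cluster are coupled. This paper resolves both by elementary means.

### 1.1 Related Work

The model, the algorithm and the constants in both theorems below are those of Gore and Chaporkar (2025). They also split the index equation into a term specific to the arm and a term common to the cluster, and they state the limiting expected pull counts. We use the same split. Theirs is the only earlier proof of the regret bound that we know of. Our comparisons refer to its arXiv text, as we have not seen the text of the journal version.

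Clus-UCB descends from KL-UCB (Garivier and Cappé, 2011). Magureanu et al. (2014) used a pooled index of the same form for Lipschitz bandits, with different selection rules, and proved a concentration inequality for sums of KL divergences to analyze it. Saber et al. (2020) treat a related structure with minimum empirical divergence policies. Lower bounds for structured problems go back to Graves and Lai (1997); we follow the approach of Garivier et al. (2019).

Several of our ingredients have precedents. Lattimore and Szepesvári (2020, Chapter 10) use inequality (1) below, and an integrable time after which the KL-UCB index of the best arm stays above $\mu^*-\varepsilon$. Honda and Takemura (2015) exploit a similar slack. Multiplying per-arm exponential bounds to control a sum of divergences appears in Kaufmann and Koolen (2021). Cowan and Katehakis (2020) and Fan and Glynn (2022) prove strong laws for unstructured index policies by comparing indices along a sample path. We combine these ideas and apply them to coupled indices.

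### 1.2 Our Contributions

- We prove the regret bound for Clus-UCB (Theorem 2). The only outside results used are the strong law of large numbers and dominated convergence.
- The original theorem bounds a $\liminf$ for exploration parameter $a\ge5$. Our proof gives the exact limit for every $a\ge0$, together with almost sure convergence.
- For completeness, we derive the lower bound (Theorem 1), including its linear programming step. The proof of Theorem 2 does not depend on it.

## 2 Model and Problem Formulation

We first fix the bandit notation and then describe the clusters.

### 2.1 Stochastic Bandit Framework

There are $K\ge2$ Bernoulli arms with means $\mu_1,\dots,\mu_K\in[0,1]$. The best arm $k^*$ is unique and has mean $\mu^*$. Put $\Delta_k=\mu^*-\mu_k$.

The $s$-th pull of arm $k$ returns $X_{k,s}$, and all these variables are independent. Write $\bar X_{k,s}$ for the average of $X_{k,1},\dots,X_{k,s}$. Let $t_k(n)$ be the number of pulls of $k$ before round $n$, and let $\hat\mu_k(n)=\bar X_{k,t_k(n)}$. The regret is
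$$R(T)=\sum_{k\ne k^*}\Delta_k\,\mathbb E[t_k(T+1)].$$

#### 2.1.1 KL Divergence

With the usual conventions at $0$ and $1$, let
$$I(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.$$
Set $I^+(x,y)=I(x,y)$ if $x<y$, and $I^+(x,y)=0$ otherwise, including when $y<0$. The function $I$ is continuous on $[0,1]\times(0,1)$, and $I^+$ is continuous on $[0,1]\times(-\infty,1)$.

We have $\partial_uI(x,u)=(u-x)/(u(1-u))$ and $u(1-u)\le1/4$. Integrating from $y$ to $z$ gives
$$I(x,z)\ge I(x,y)+2(z-y)^2\qquad\text{whenever $y$ lies between $x$ and $z$.}\tag{1}$$
In particular, $I^+$ is nondecreasing in its second argument. Taking $y=x$ gives Pinsker's inequality, $I(x,z)\ge2(z-x)^2$.

### 2.2 Clustered Arm Structure

The arms are partitioned into known clusters. Each cluster $c$ has a known width $\beta_c>0$, and
$$|\mu_i-\mu_j|<\beta_c\qquad\text{for all }i,j\in c.$$
Let $\Theta$ be the set of such mean vectors with a unique best arm. Let $c^*$ be the cluster of $k^*$, and write $c^-=c\setminus\{k^*\}$. For $k\in c^-$, define
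$$b_k=I^+(\mu_k,\mu^*-\beta_c),\qquad \alpha_k=I(\mu_k,\mu^*)-b_k.$$
By (1), $\alpha_k>0$. For each cluster, define
$$L_c=1+\sum_{k\in c^-}\frac{b_k}{\alpha_k},\qquad A_c=\sum_{k\in c^-}\frac{\Delta_k}{\alpha_kL_c}.$$
Two special cases are worth recording:

- In $c^*$ every $b_k$ vanishes, so $L_{c^*}=1$ and $\alpha_k=I(\mu_k,\mu^*)$.
- If $\mu^*=1$, then $\alpha_k=\infty$, and we read $1/\alpha_k$ as $0$.

## 3 Lower Bound for Regret

Call a policy uniformly good if $R(T)=o(T^\gamma)$ for every $\gamma>0$ on every instance in $\Theta$. For $c\ne c^*$, let $w$ be an arm of smallest mean in $c$. Put $B_c=\Delta_w/b_w$, with $B_c=\infty$ if $b_w=0$.

**Theorem 1** (Gore and Chaporkar)**:** On every instance in $\Theta$, a uniformly good policy satisfies
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge A_{c^*}+\sum_{c\ne c^*}\min(A_c,B_c).$$

Appendix A.1 contains the proof. The two terms in the minimum are the costs of two ways to rule out a cluster: sampling each arm in proportion to $1/\alpha_k$, or sampling only the worst arm.

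## 4 Clus-UCB Algorithm

Let $f(n)=\log n+a\log\log n$. For $k\in c$, $n>K$ and $q\in[0,1]$, put
$$G_k(n,q)=t_k(n)\,I(\hat\mu_k(n),q)+\sum_{j\in c,\ j\ne k}t_j(n)\,I^+(\hat\mu_j(n),q-\beta_c).$$

> **Algorithm 1 (Clus-UCB).** Pull each arm once. In each round $n>K$, pull an arm that maximizes
> $$v_k(n)=\sup\{q\in[0,1]:G_k(n,q)\le f(n)\}.$$
> Ties are broken arbitrarily, and $\sup\emptyset=0$.

As in the original analysis, every arm receives an index. The original pseudocode leaves it unclear whether the first term of $G_k$ uses $I$ or $I^+$. Our proof covers both readings.

**Theorem 2:** Let $a\ge0$, and run Clus-UCB on any instance in $\Theta$. For every cluster $c$ and every $k\in c^-$,
$$\frac{t_k(n)}{\log n}\longrightarrow\frac1{\alpha_kL_c}\qquad\text{almost surely and in }L^1.$$
Consequently,
$$\lim_{T\to\infty}\frac{R(T)}{\log T}=\sum_{c\ne c^*}\sum_{k\in c}\frac{\mu^*-\mu_k}{\alpha_kL_c}+\sum_{k\in c^*,\,k\ne k^*}\frac{\mu^*-\mu_k}{I(\mu_k,\mu^*)}.$$

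This contains Theorem 2 of Gore and Chaporkar (2025). The proof, in Appendix A.2, rests on the following points.

- **Clipped means.** Clip each empirical mean to within $\varepsilon$ of the true mean. The largest KL cost of doing so, over all sample sizes, has a finite exponential moment. These moments multiply across arms, so the total cost is at most $\log n$ after an integrable time.
- **Two inequalities.** Put $F_k=\alpha_kt_k+\sum_{j\in c^-}b_jt_j$. Up to $o(\log n)$, arm $k$ is pulled only when $F_k\le\log n$. The best arm is pulled only when every $F_j\ge\log n$, and it is pulled so often that this holds in all rounds.
- **Cancellation.** The sum in $F_k$ is common to the cluster. Subtracting the two inequalities gives $\alpha_jt_j\ge\alpha_kt_k-o(\log n)$ whenever $k$ is pulled, and this produces the factor $L_c$.

## 5 Discussion

The original proof has three main components, none of which is needed here.

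- **Concentration for sums of divergences.** The original proof applies Theorem 2 of Magureanu et al. (2014) to the optimal cluster. If that cluster has $m$ arms, the resulting probability bound at level $f(n)$ has order $(\log n)^{3m-a}/n$. Its sum up to $T$ is $O(\log\log T)$ when $a\ge3m+1$. For $a=5$ and $m\ge2$, however, the sum has order at least $\log^2T$, so this route does not cover the whole stated range of $a$. We replace it with the series (5).
- **Convergence of all indices.** The original proof rules out limits above and below $\mu^*$ for each suboptimal index, which presupposes that a limit exists. We need only the limit of the best arm's index, and obtain it by squeezing.
- **Ratios of pull counts.** The original proof bounds these through a monotonicity claim for a quotient of differences of divergences, and then invokes a further deviation lemma of Garivier and Cappé (2011). We subtract two linear inequalities and apply dominated convergence.

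Because Theorem 2 gives an exact limit, Clus-UCB attains the bound of Theorem 1 if and only if $A_c\le B_c$ for every $c\ne c^*$.

## 6 Misspecification of Cluster Widths

Gore and Chaporkar observe that only the optimal cluster needs a valid width. Our proof confirms this. Its only assumptions on the widths are that they are positive and that $\Delta_j<\beta_{c^*}$ for all $j\in c^*$. Under these assumptions Theorem 2 holds with $\alpha_k$ and $L_c$ computed from the widths given to the algorithm, even if other clusters violate their constraints.

## 7 Limitations and Future Work

The argument determines the coefficient of $\log T$ but gives no rate for the remainder. In particular, it does not establish the $O(\log\log T)$ terms mentioned in the remarks after the original theorem. The series (5) uses the fact that a Bernoulli average of $s$ samples takes only $s+1$ values, so other reward families would need a substitute for that step.

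## 8 Conclusion

The regret bound for Clus-UCB follows from one exponential moment and a comparison of indices along a sample path. The same argument shows that the bound is the exact limit and that the exploration function $\log n$ suffices for clusters of any size.

## A Appendix

### A.1 Proof of Theorem 1

We use the change-of-measure inequality of Garivier et al. (2019). For any policy, any two mean vectors $\mu,\lambda$, and any $[0,1]$-valued variable $Z$ determined by the first $T$ rounds,
$$\sum_j\mathbb E_\mu[t_j(T+1)]\,I(\mu_j,\lambda_j)\ \ge\ I(\mathbb E_\mu Z,\mathbb E_\lambda Z)\ \ge\ (1-\mathbb E_\mu Z)\log\frac1{1-\mathbb E_\lambda Z}-\log2.$$

The theorem is trivial if $\mu^*=1$ or if the $\liminf$ is infinite. Otherwise, pass to a subsequence that attains the $\liminf$ and along which $\mathbb E_\mu[t_j(T+1)]/\log T\to x_j<\infty$ for all $j\ne k^*$. The $\liminf$ then equals $\sum_{j\ne k^*}\Delta_jx_j$.

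Fix $k\in c^-$ and $0<\eta<\min(\beta_c/2,\,1-\mu^*)$. Set $\lambda_k=\mu^*+\eta$, set $\lambda_j=\max(\mu_j,\mu^*-\beta_c+2\eta)$ for the other arms of $c$, and leave the remaining means unchanged. Then $\lambda\in\Theta$, its best arm is $k$, and $\lambda_{k^*}=\mu^*$.

Take $Z=t_k(T+1)/T$. Uniform goodness gives $\mathbb E_\mu Z\to0$ and $1-\mathbb E_\lambda Z=o(T^{\gamma-1})$ for every $\gamma>0$. Divide the inequality by $\log T$, pass to the limit, and let $\gamma,\eta\downarrow0$. This gives
$$\alpha_kx_k+\sum_{j\in c^-}b_jx_j\ge1\qquad(k\in c^-).$$

For $c=c^*$ this reads $x_k\ge1/\alpha_k$, so that cluster contributes at least $A_{c^*}$.

For $c\ne c^*$, let $u=\min_{k\in c}\alpha_kx_k$, and write $x_j=u/\alpha_j+z_j$ with $z_j\ge0$. The constraint for a minimizing $k$ becomes $uL_c+\sum_{j\in c}b_jz_j\ge1$. The function $x\mapsto I^+(x,\mu^*-\beta_c)$ is convex and vanishes at $\mu^*$, so $b_j/\Delta_j\le b_w/\Delta_w=1/B_c$. Therefore
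$$\sum_{j\in c}\Delta_jx_j=uL_cA_c+\sum_{j\in c}\Delta_jz_j\ge\min(A_c,B_c)\Big(uL_c+\sum_{j\in c}b_jz_j\Big)\ge\min(A_c,B_c).$$
Summing over the clusters completes the proof. $\square$

### A.2 Proof of Theorem 2

A subscript $*$ refers to arm $k^*$. Let $G_k^+$ be $G_k$ with $I^+$ in its first term. Then $G_k^+\le G_k$, and $G_k^+$ is nondecreasing in $q$. Together with Pinsker's inequality, this gives, for $q\in[0,1]$,
$$G_k(n,q)\le f(n)\ \Longrightarrow\ v_k(n)\ge q,\tag{2}$$
$$v_k(n)>q\ \Longrightarrow\ G_k^+(n,q)\le f(n),\tag{3}$$
$$v_k(n)\le\hat\mu_k(n)+r_k(n),\qquad\text{where } r_k(n)=\sqrt{f(n)/(2t_k(n))}.\tag{4}$$
We use no other property of the index. All three also hold if $v_k$ is defined through $G_k^+$.

**Step 1: An exponential moment.** Fix $\varepsilon>0$ such that $4\varepsilon\le\Delta_k$ for all $k\ne k^*$, and $\Delta_j+2\varepsilon\le\beta_{c^*}$ for all $j\in c^*$. Let $y_j(x)$ be the point of $[\mu_j-\varepsilon,\mu_j+\varepsilon]$ nearest to $x$. It lies between $x$ and $\mu_j$. Define
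$$W_j=\sup_{s\ge1}\ s\,I\big(\bar X_{j,s},\,y_j(\bar X_{j,s})\big).$$

For $x\in\{0,1/s,\dots,1\}$, the probability that $\bar X_{j,s}=x$ equals $e^{-sI(x,\mu_j)}$ times the probability of the same event for an arm of mean $x$. It is therefore at most $e^{-sI(x,\mu_j)}$.

If $|x-\mu_j|\le\varepsilon$, then $I(x,y_j(x))=0$. Otherwise, (1) gives $I(x,\mu_j)\ge I(x,y_j(x))+2\varepsilon^2$. Bounding the supremum by a sum,
$$\mathbb E\,e^{W_j}\le1+\sum_{s\ge1}\ \sum_{x:\,|x-\mu_j|>\varepsilon}e^{sI(x,y_j(x))-sI(x,\mu_j)}\le1+\sum_{s\ge1}(s+1)e^{-2\varepsilon^2s}<\infty.\tag{5}$$

Each $W_j$ depends only on the reward sequence of arm $j$, so the $W_j$ are independent. Hence
$$N=K+1+e^{W_1+\dots+W_K}$$
has finite mean. Writing $\tilde\mu_j(n)=y_j(\hat\mu_j(n))$, we have for every $n\ge N$
$$\sum_{j=1}^Kt_j(n)\,I(\hat\mu_j(n),\tilde\mu_j(n))\le\sum_{j=1}^KW_j\le\log n\le f(n).\tag{6}$$

**Step 2: A crude bound on the pulls.** Let $n\ge N$. For every $j\in c^*$,
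$$\tilde\mu_*(n)-\beta_{c^*}\le\mu^*+\varepsilon-\beta_{c^*}\le\mu_j-\varepsilon\le\tilde\mu_j(n).$$
So $G_*(n,\tilde\mu_*(n))$ is at most the left side of (6), and (2) gives
$$v_*(n)\ge\tilde\mu_*(n)\ge\mu^*-\varepsilon.\tag{7}$$

By (6) and Pinsker's inequality, $\hat\mu_k(n)\le\mu_k+\varepsilon+r_k(n)$ for every $k$. If $k\ne k^*$ is pulled in round $n$, then (7) and (4) give
$$\mu^*-\varepsilon\le v_k(n)\le\mu_k+\varepsilon+2r_k(n).$$
Thus $r_k(n)\ge\Delta_k/4$, that is, $t_k(n)\le8f(n)/\Delta_k^2$. For an arbitrary $n>K$, the last pull of $k$ before round $n$ either precedes $N$ or obeys this bound. Hence
$$t_k(n)\le N+8f(n)/\Delta_k^2\qquad(k\ne k^*,\ n>K).\tag{8}$$

In particular, $t_k(n)/\log n$ is dominated by the integrable variable $N+8(1+a)/\Delta_k^2$. By dominated convergence, it suffices to prove the almost sure statement.

From now on, fix a sample path on which $N<\infty$ and $\bar X_{j,s}\to\mu_j$ for every $j$. By the strong law, almost every path qualifies. All $O$ and $o$ terms may depend on the path. By (8), $t_*(n)=n-O(\log n)$. So $\hat\mu_*(n)$ and $\tilde\mu_*(n)$ tend to $\mu^*$, and $r_*(n)\to0$. Now (4) and (7) give
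$$v_*(n)\to\mu^*.\tag{9}$$

**Step 3: Two inequalities.** Assume $\mu^*<1$; the case $\mu^*=1$ is treated at the end. Note that $\mu^*>0$, because the best arm is unique. Fix a cluster $c$, and for $k\in c^-$ put
$$F_k(n)=\alpha_kt_k(n)+\sum_{j\in c^-}b_jt_j(n)=I(\mu_k,\mu^*)\,t_k(n)+\sum_{j\in c^-,\ j\ne k}b_jt_j(n).$$
For any sequence $q_n\to\mu^*$,
$$G_k(n,q_n)=F_k(n)+o(\log n),\qquad G_k^+(n,q_n)=F_k(n)+o(\log n).\tag{10}$$
To see this, compare the two sides one arm $j\in c$ at a time.

- If $j\ne k^*$ is pulled infinitely often, then $\hat\mu_j(n)\to\mu_j$. The coefficients of $t_j(n)$ differ by $o(1)$, and $t_j(n)=O(\log n)$ by (8).
- If $j\ne k^*$ is pulled finitely often, its terms on both sides are $O(1)$, since $q_n\to\mu^*\in(0,1)$.
- If $j=k^*$, it is absent from $F_k$. Its term on the left is eventually zero, since $\hat\mu_*(n)\to\mu^*>\mu^*-\beta_c$.

When $k\in c^-$ is pulled, $v_k(n)>v_*(n)-1/n$. So (3), (9) and (10) give
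$$F_k(n)\le(1+o(1))\log n\qquad\text{along the rounds in which $k$ is pulled.}\tag{11}$$

When $k^*$ is pulled in round $m$, every $j\in c^-$ has $v_j(m)<v_*(m)+1/m$. So (2), (9) and (10) give $F_j(m)\ge(1-o(1))\log m$ along these rounds. For arbitrary $n$, take $m$ to be the last round before $n$ in which $k^*$ is pulled. Then $m\ge t_*(n)=n-O(\log n)$. Since $F_j$ is nondecreasing,
$$F_j(n)\ge(1-o(1))\log n\qquad\text{along all rounds, for every }j\in c^-.\tag{12}$$

**Step 4: Subtraction.** Along the rounds in which $k\in c^-$ is pulled, (11) and (12) give
$$\alpha_jt_j(n)-\alpha_kt_k(n)=F_j(n)-F_k(n)\ge-o(\log n)\qquad(j\in c^-).$$
Substituting these lower bounds on $t_j(n)$ into (11),
$$\alpha_kt_k(n)\Big(1+\sum_{j\in c^-}\frac{b_j}{\alpha_j}\Big)\le(1+o(1))\log n.$$
The bracket equals $L_c$. The count $t_k$ changes only when $k$ is pulled, and then by one. So, along all rounds,
$$\limsup_{n\to\infty}\frac{t_k(n)}{\log n}\le\frac1{\alpha_kL_c}.\tag{13}$$
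This holds trivially if $k$ is pulled finitely often.

For the reverse inequality, insert (13) for every $j\in c^-$ into (12):
$$\liminf_{n\to\infty}\frac{\alpha_kt_k(n)}{\log n}\ge1-\sum_{j\in c^-}\frac{b_j}{\alpha_jL_c}=\frac1{L_c}.$$
Hence $t_k(n)/\log n\to1/(\alpha_kL_c)$.

**The case $\mu^*=1$.** Here we must show that $t_k(n)=o(\log n)$ for $k\ne k^*$, and we may assume that $k$ is pulled infinitely often. Fix $q\in(\mu_k,1)$. By (9) and (3), every sufficiently late pull of $k$ satisfies $t_k(n)I^+(\hat\mu_k(n),q)\le f(n)$. As in (13), $\limsup t_k(n)/\log n\le1/I(\mu_k,q)$, and this bound tends to $0$ as $q\uparrow1$.

This proves almost sure convergence in all cases, and Step 2 upgrades it to convergence in $L^1$. Multiplying by $\Delta_k$ and summing gives $R(T)/\log T\to\sum_cA_c$, which is the stated constant. $\square$
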